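\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bw}{\bar w}
\newcommand{\ha}{\hat a}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ddt}{\frac{\rd}{\rd t}}

\title{A Short Proof of Deflation in Over-parametrized\\ Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the theorem of Ge, Ren, Wang and Zhou (2021) that over-parametrized gradient flow, with a small regularizer and occasional reinitialization, fits an orthogonal fourth-order tensor to accuracy $\epsilon$ in $O(\log(d/\epsilon))$ epochs. We give a short, self-contained proof for the same algorithm and the same parameter scales. The proof follows two quantities: the reciprocal of a squared coordinate, which satisfies an almost linear equation, and the total squared distance from the components to their axes, which interaction between components can only decrease to leading order. It also shows that the regularizer and the second phase of each epoch can be dropped.
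\end{abstract}

\section{Introduction}

Tensor decomposition is one of the simplest problems in which an over-parametrized model has to move far from its initialization. Given a tensor $T^*=\sum_{i=1}^d a_ie_i^{\otimes4}$ with orthonormal $e_i$ and weights $a_i\ge0$, we fit it with
\[
T=\sum_{w}\frac{w^{\otimes4}}{\|w\|^2},
\]
where $w$ ranges over the columns of a matrix $W\in\R^{d\times m}$. Started from small random columns, gradient flow on the squared error tends to fit the large weights before the small ones. This resembles tensor deflation, which repeatedly finds one ground truth component and subtracts it \citep{anandkumar2014}.

\citet{ge2021} made this picture rigorous for a modified flow (Algorithm~\ref{algo:main}). Their main theorem says that $m=\poly(d)$ components and $O(\log(d/\epsilon))$ epochs suffice to reach error $\epsilon$, for any rank, any ratios between the weights, and any $\epsilon\ge\exp(-o(d/\log d))$. The proof takes more than thirty lemmas.

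In this paper we prove the same theorem (Theorem~\ref{thm:main}) with five short lemmas, using only calculus and elementary probability. The proof works for a wider range of parameters (Theorem~\ref{thm:general}), including zero regularization, and it still shows that the weights are fitted from large to small (Corollary~\ref{cor:deflation}).

\subsection{Our approach and technique}

The main difficulty is that components which already fit part of $T^*$ keep moving and interacting while the rest is learned. \citet{ge2021} collect such components into clusters whose membership changes along the flow. They maintain an individual and an average correlation bound for each cluster, estimate moments within and across clusters, and use the regularizer to supply a restoring force. Small components get a separate analysis in each of the two phases. Two observations replace these steps.

\paragraph{One potential for all components} We attach each component to an axis at the moment it is drawn, and let $Q$ be the sum of the squared distances from the components to their axes. Let $\Delta$ be the difference between $T$ and the tensor obtained by rotating every component onto its axis. Summed over all components, the terms of $\dot Q$ that involve $\Delta$ equal $-2\|\Delta\|_F^2$, up to a higher-order error. This has the right sign, so $Q$ stays tiny without any restoring force. Interactions within and across clusters never have to be told apart.

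\paragraph{One equation for all coordinates} The quantity $\|w\|^2/w_j^2$ acts as a clock. It runs down at a speed proportional to the unfitted weight of $e_j$, and it is wound up when $\|w\|$ grows. A clock that starts low runs out, and then $w$ grows along $e_j$. A clock that starts high cannot run out before the next reinitialization. If $w$ grows enough to survive that reinitialization, the clock has been wound up enough to last until the algorithm ends. So one equation covers small and large components in both phases.

\subsection{Related works}

\paragraph{The original proof} Besides the algorithm, we keep several ideas of \citet{ge2021}: the continuity argument, the view of the residual as a perturbed orthogonal tensor, and the logistic equation for the fitted weights. We also keep their choice of a width at which each direction has a lucky component but no component is lucky in two directions, which builds on \citet{li2020}. We use none of their lemmas.

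\paragraph{Local stability} Norm-weighted distances to the ground truth appear in \citet{chizat2022} and in the average correlation bound of \citet{ge2021}, who also notice that an averaged interaction term inside one cluster has a good sign. Pairing the gradient with a displacement towards the ground truth is the descent direction method of \citet{zhou2021}. \citet{wang2020} bound the total squared norm outside one fixed subspace. Our potential is a relative of all of these. The difference is that every component has its own axis from the start, long before it is close to that axis. We also borrow from \citet{wang2020} the argument that progress must occur because a fresh component would otherwise blow up.

\paragraph{Tensor power dynamics} For a fixed orthogonal tensor these dynamics can be solved explicitly \citep{chen2021}. The resulting countdown of reciprocal coordinates is used to estimate escape times by \citet{ge2021} and \citet{ren2025}. We keep the term that comes from norm growth, which makes the countdown useful after the escape as well.

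\paragraph{Later results on orthogonal targets} \citet{ren2025} analyze stochastic gradient descent without reinitialization, for rank at most a small power of $d$ and inverse polynomial accuracy. \citet{zhou2026} allow standard initialization, for equal weights and polylogarithmic rank. \citet{yarotsky2026} describe unmodified gradient flow on an asymmetric model through ``activation clocks'', in the limit of vanishing initialization at fixed dimension. None of these results implies Theorem~\ref{thm:main}, and the original proof is the only earlier one we know.

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:dynamics} derives the equations of motion, and Section~\ref{sec:algorithm} recalls the algorithm. Section~\ref{sec:main} states the theorem and the five lemmas, and Section~\ref{sec:conclusion} discusses what remains open. The appendix contains all the proofs.

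\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations} We write $\bw=w/\|w\|$, and $x=y\pm c$ for $|x-y|\le c$. A symmetric fourth-order tensor $A$ is identified with a multilinear form, so $A(u^{\otimes3},v)=\langle A,u^{\otimes3}\otimes v\rangle$, and $A(u^{\otimes3},I)$ is the vector with entries $A(u^{\otimes3},e_j)$. We abbreviate $A(u^{\otimes4})$ to $A(u)$. Logarithms are natural. The dimension $d$ is sufficiently large, and asymptotic notation is uniform over times, components and weights.

\paragraph{Problem setup} As in \citet{ge2021}, $T^*=\sum_{i=1}^da_ie_i^{\otimes4}$ with $a_i\ge0$ and $\sum_ia_i=1$. Zero weights are allowed. By rotation invariance we take the $e_i$ to be the standard basis. The columns of $W$ are called components. The residual and the loss are
\[
R=T^*-T=T^*-\sum_w\|w\|^2\bw^{\otimes4},\qquad L(W)=\tfrac12\|R\|_F^2+\tfrac\lambda2\|W\|_F^2 .
\]

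\section{Tensor power dynamics and clocks}\label{sec:dynamics}

Under the gradient flow $\dot W=-\nabla L(W)$, each component satisfies
\begin{equation}\label{eq:flow}
\dot w=4\|w\|\,R(\bw^{\otimes3},I)-(2R(\bw)+\lambda)\,w .
\end{equation}
Its norm and direction therefore obey
\begin{equation}\label{eq:polar}
\ddt\log\|w\|=2R(\bw)-\lambda,\qquad \ddt\bw=4R(\bw^{\otimes3},I)-4R(\bw)\,\bw .
\end{equation}
Since $L$ does not increase, $R$ stays bounded. So no norm reaches $0$ or $\infty$ in finite time, and the flow is well defined.

Now write $R=\sum_ir_ie_i^{\otimes4}-\Delta$. We will choose $r_i$ and $\Delta$ in Definition~\ref{def:label}. By \eqref{eq:polar}, $\ddt\bw_j=4r_j\bw_j^3-4R(\bw)\bw_j\pm4\|\Delta\|_F$, so whenever $\bw_j\ne0$,
\begin{equation}\label{eq:reciprocal}
\ddt\,\bw_j^{-2}=-8r_j+8R(\bw)\,\bw_j^{-2}\pm8\|\Delta\|_F\,|\bw_j|^{-3}.
\end{equation}
The first term is a countdown. The coefficient $8R(\bw)$ in the second is the growth rate of $\|w\|^4$, apart from the regularizer. To keep the third term small we impose a cap, and define the $j$-th \emph{clock} of $w$ as
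\[
z_j=\min\{\bw_j^{-2},\,d^2\}.
\]

\section{The algorithm}\label{sec:algorithm}

Algorithm~\ref{algo:main} runs gradient flow on $L$ in epochs of geometrically increasing length, and redraws the small components once per epoch.

\begin{algorithm}[htbp]
\caption{Modified gradient flow \citep[Algorithm 2]{ge2021}}\label{algo:main}
\begin{algorithmic}
\STATE Draw the $m$ components independently and uniformly from the sphere of radius $\delta_0$.
\STATE Set $\beta^{(0)}=\|T-T^*\|_F$ and $s=0$.
\WHILE{$\|T-T^*\|_F>\epsilon$}
\STATE Phase 1: follow the flow for time $O\big(d/(\beta^{(s)}\log d)\big)$.
\STATE Redraw each component of norm below $\delta_1$, independently, from the initial distribution.
\STATE Phase 2: follow the flow for time $O\big((\log(1/\delta_1)+\log(1/\lambda))/\beta^{(s)}\big)$.
\STATE Set $\beta^{(s+1)}=(1-\gamma)\beta^{(s)}$ and increase $s$ by one.
\ENDWHILE
\end{algorithmic}
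\end{algorithm}

Both phases follow the same flow, so we cut time only at the reinitializations. \emph{Round $s$} consists of Phase 2 of epoch $s-1$ (absent if $s=0$) and Phase 1 of epoch $s$. It is a half-open interval that starts just after components are drawn, so all quantities are right-continuous in time. During round $s$ we write $\beta$ for $\beta^{(s)}$.

Let $S$ be the first index with $\beta^{(S)}\le\epsilon/(2\sqrt d)$. In the analysis we ignore the stopping test and run rounds $0,\dots,S$.

\section{Main theorem and proof sketch}\label{sec:main}

Our goal is the following theorem.

\begin{theorem}[Theorem 1 of \citealp{ge2021}]\label{thm:main}
Let $\epsilon\ge\exp(-o(d/\log d))$. There are parameters $\gamma=\Theta(1)$, $m=\poly(d)$,
\begin{gather*}
\lambda=\min\{O(\log d/d),O(\epsilon/d^{1/2})\},\qquad \alpha=\min\{O(\lambda/d^{3/2}),O(\lambda^2),O(\epsilon^2/d^4)\},\\
\delta_1=O(\alpha^{3/2}/m^{1/2}),\qquad \delta_0=\Theta(\delta_1\alpha/\log^{1/2}d)
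\end{gather*}
for which, with probability $1-1/\poly(d)$, Algorithm~\ref{algo:main} stops within $O(\log(d/\epsilon))$ epochs and its output satisfies $\|T-T^*\|_F\le\epsilon$.
\end{theorem}

We need only the following conditions, which the scales above satisfy (Appendix~\ref{app:main}).

\begin{assumption}[Choice of parameters]\label{ass:param}
Let $0<\epsilon\le1$ and $d^8\le m\le\poly(d)$, and put $D=5d/\log m=\Theta(d/\log d)$. We assume
\[
\gamma=\frac1{10},\qquad 0\le\lambda\le\frac{\epsilon}{1000\sqrt d},\qquad \delta_1\le\frac{\epsilon^2}{d^6\sqrt m},\qquad e^{-o(D)}\le\delta_0\le\frac{\delta_1}{d}.
\]
In epoch $s$, Phase 1 lasts $D/(64\beta^{(s)})$ and Phase 2 lasts $\theta/\beta^{(s)}$, where $0\le\theta=o(D)$.
\end{assumption}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:param}, with probability at least $1-d^3m^{-2/5}$, Algorithm~\ref{algo:main} stops within $S=O(\log(d/\epsilon))$ epochs and its output satisfies $\|T-T^*\|_F\le\epsilon$.
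\end{theorem}

The constants are chosen as follows. In one round, a clock running at speed $8\beta$ loses about $D/8$, so it does not run out if it starts above $D/7$. A clock running at speed $0.9\cdot8\beta$ loses more than $D/9$, so it does run out if it starts below $D/9$.

\subsection{(Re)-initialization}

We generate all the randomness in advance. Each round gets a list of $m$ independent uniform unit vectors, called \emph{samples}. The components drawn in that round take their directions from the front of the list, in order. Which components are drawn depends only on earlier lists, so this has the correct distribution. We will have $S<d$, so $d$ lists are enough.

\begin{definition}
Coordinate $j$ of a sample $u$ is \emph{fast} if $u_j^2\ge7/D$, and \emph{slow} otherwise. The sample is \emph{good for $k$} if $u_k^2\ge9/D$ and $\sum_{j\ne k}u_j^4\le24/d$.
\end{definition}

\begin{lemma}[Samples]\label{lem:samples}
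With probability at least $1-d^3m^{-2/5}$, the $d$ lists have the following properties.
\begin{enumerate}[(a)]
\item Every sample has $u_i^2+u_j^2<14/D$ for all $i\ne j$. In particular it has at most one fast coordinate.
\item In all the lists together, at most $m/2$ samples have a fast coordinate.
\item For every $k$, every list has a sample good for $k$ among its first $\lceil m/2\rceil$ entries.
\end{enumerate}
\end{lemma}

From now on we assume these properties. The rest of the argument is deterministic.

\subsection{Induction hypothesis and local stability}

\begin{definition}\label{def:label}
The \emph{label} $k(w)$ of a component is the index of the largest coordinate, in absolute value, of the sample from which it was last drawn. Let $w^\perp=w-w_{k(w)}e_{k(w)}$, and define
\[
Q=\sum_w\|w^\perp\|^2,\qquad \ha_k=\sum_{w:\,k(w)=k}\|w\|^2,\qquad r_k=a_k-\ha_k,\qquad
\Delta=\sum_w\|w\|^2\big(\bw^{\otimes4}-e_{k(w)}^{\otimes4}\big).
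\]
\end{definition}

Then $R=\sum_kr_ke_k^{\otimes4}-\Delta$. Labels are constant during a round, and by Lemma~\ref{lem:samples}(a) every coordinate other than the label was slow when drawn. We fix two error scales,
\[
\eta=\epsilon^2/d^5,\qquad \xi=\epsilon/d^3 .
\]

\begin{prop}[Induction hypothesis]\label{prop:main}
At all times in rounds $0,\dots,S$,
\begin{equation}\label{eq:H}
Q\le\eta^2\qquad\text{and}\qquad-\xi\le r_k\le\beta+\xi\quad\text{for all }k. \tag{H}
\end{equation}
\end{prop}

Theorem~\ref{thm:general} follows by applying \eqref{eq:H} in round $S$. The next four lemmas show that \eqref{eq:H} improves itself. \emph{In each of them, $t^*$ is a time in rounds $0,\dots,S$ such that \eqref{eq:H} holds on $[0,t^*)$.}

The first says that a slow coordinate never becomes significant.

\begin{lemma}[Slow coordinates]\label{lem:slow}
Consider a component $w$ at a time before $t^*$. Suppose coordinate $j$ was slow when $w$ was last drawn, and let $z_j^0$ be its clock at that moment.
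\begin{enumerate}[(a)]
\item If $w$ was drawn in the current round, then $z_j\ge z_j^0/9$.
\item If $\|w\|\ge\delta_1$, then $\bw_j^2\le2/d^2$.
\end{enumerate}
\end{lemma}

So the orthogonal part of the residual hardly pulls a large component away from its axis. The remaining part $\Delta$ may push an individual component away, but its total effect on $Q$ has a good sign.

\begin{lemma}[Local stability]\label{lem:Q}
On $[0,t^*]$ we have $Q=o(\eta^2)$.
\end{lemma}

When $Q$ is small, each $\ha_k$ nearly solves a logistic equation, so progress is never lost.

\begin{lemma}[Fitted weight stays fitted]\label{lem:drift}
For all $k$ and $t'\le t\le t^*$,
\[
-o(\xi)\le r_k(t)\le\max\{r_k(t'),\lambda/2\}+o(\xi).
\]
\end{lemma}

\subsection{Analysis of one round}

It remains to show that the residual keeps up with the decreasing threshold $\beta$. If $r_k$ stayed above $0.9\beta$ for a whole round, the clock of a good component would run out early, and its norm would then exceed what \eqref{eq:H} allows.

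\begin{lemma}[Main lemma for a round]\label{lem:round}
If round $s$ is contained in $[0,t^*)$, then for every $k$ there is a time in this round at which $r_k\le\beta^{(s+1)}$.
\end{lemma}

The same estimates describe the deflation process. This is not needed for the theorems.

\begin{corollary}[Deflation]\label{cor:deflation}
Throughout each round $s\le S$ the following hold.
\begin{enumerate}[(a)]
\item If $\|w\|\ge\delta_1$ and $k=k(w)$, then $\bw_k^2\ge1-2/d$ and $a_k>\beta^{(s)}/2$.
\item If $a_k\ge2\beta^{(s)}$, then $|a_k-\ha_k|\le\lambda/2+\xi$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We proved the theorem of \citet{ge2021} by following one potential and one equation for the coordinates. Of their modifications to gradient flow, the proof needs only the reinitialization.

Like the original, our result is asymptotic in $d$ and limited to orthogonal tensors, and we have not optimized the constants. Reinitialization is what prevents two clocks of the same component from running out together. Removing it at full rank seems to require control of such near ties while the residual changes, and we leave this open.

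\appendix

\section{Basic estimates}\label{app:basic}

\paragraph{Sizes of the parameters} We have $\beta^{(0)}=\|a\|_2\pm m\delta_0^2$ and $d^{-1/2}\le\|a\|_2\le1$, so $1\le S=O(\log(d/\epsilon))$. Also $\log(d/\epsilon)\le\log(1/\delta_0)=o(D)$, so $S=o(d)$. In rounds $0,\dots,S$ we have $\beta\ge0.45\,\epsilon/\sqrt d$, and hence
\begin{equation}\label{eq:sizes}
\lambda\le\beta/450,\qquad \xi d^2+\eta d^3=o(\beta),\qquad m\delta_1^2\le\eta^2/d^2 .
\end{equation}
A round has length $(1+o(1))D/(64\beta)$. These lengths grow geometrically, so their sum is $O(D\sqrt d/\epsilon)=o(d^2/\epsilon)$. Integrating over all of rounds $0,\dots,S$ therefore gives
\begin{equation}\label{eq:time}
\int\beta\,\rd t=o(d^2),\qquad\int\xi\,\rd t=o(1),\qquad\int\eta\,\rd t=o(\xi).
\end{equation}

\paragraph{Consequences of the induction hypothesis} Suppose \eqref{eq:H} holds. Then $\|W\|_F^2=1-\sum_kr_k\le2$. For a unit vector $u$ we have $\|u^{\otimes4}-e_k^{\otimes4}\|_F^2=2-2u_k^4\le4(1-u_k^2)$. So $\|\Delta\|_F\le2\sum_w\|w\|\|w^\perp\|\le2\|W\|_F\sqrt Q$ by Cauchy--Schwarz. It follows that, for all $k$ and all unit vectors $u$,
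\begin{equation}\label{eq:conseq}
\|W\|_F^2\le2,\qquad\|\Delta\|_F\le3\eta,\qquad|r_k|\le\min\{1,2\beta\},\qquad R(u)\ge-2\xi .
\end{equation}
The error in \eqref{eq:reciprocal} is at most $24\eta d^3=o(\beta)$ below the cap, so
\begin{equation}\label{eq:clock}
\dot z_j=-8r_j+8R(\bw)\,z_j\pm o(\beta)\qquad\text{whenever }z_j<d^2 .
\end{equation}

\section{Proof for (re)-initialization}

\begin{proof}[Proof of Lemma~\ref{lem:samples}]
For a uniform unit vector and $i\ne j$, the sum $u_i^2+u_j^2$ has distribution $\mathrm{Beta}(1,d/2-1)$. So for constant $c$,
\[
\Pr[u_i^2+u_j^2\ge c/D]=(1-c/D)^{d/2-1}\le(1+o(1))\,m^{-c/10}.
\]
Take $c=14$ and a union bound over the $dm$ samples and $\binom d2$ pairs. This shows that (a) fails with probability at most $(\frac12+o(1))d^3m^{-2/5}$. Taking $c=7$, the expected number of samples with a fast coordinate is $O(d^2m^{3/10})$. By Markov's inequality, (b) fails with probability $O(d^2m^{-7/10})$.

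For (c), write $u=g/\|g\|$ with $g$ standard Gaussian. Since $9/D=1.8\log m/d$ and $1.9/1.05>1.8$, the sample is good for $k$ if
\[
g_k^2\ge1.9\log m,\qquad d/2\le\sum_{j\ne k}g_j^2\le1.05\,d,\qquad\sum_{j\ne k}g_j^4\le6d .
\]
The first event has probability $m^{-0.95+o(1)}$. The other two are independent of it, and hold together with probability at least $\frac12-o(1)$ by the inequalities of Chebyshev and Markov. So (c) fails with probability at most $d^2\exp(-m^{0.05-o(1)})$. The three failure probabilities sum to at most $d^3m^{-2/5}$.
\end{proof}

\section{Proofs for local stability}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
In \eqref{eq:clock} we have $r_j\le\beta+\xi$ and $R(\bw)z_j\ge-2\xi d^2=-o(\beta)$. So $z_j$ decreases at speed at most $(8+o(1))\beta$, and loses at most $(1+o(1))D/8$ in any round. Since $z_j^0>D/7$, this loss is at most $\frac89z_j^0$, which proves (a).

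For (b), suppose first that $z_j$ has been equal to $d^2$ at some moment since $w$ was drawn. It has then lost at most $(S+1)D=o(d^2)$, so $z_j\ge d^2/2$ as required.

Otherwise \eqref{eq:clock} has applied ever since $w$ was drawn. In the round in which $w$ was drawn, \eqref{eq:polar}, \eqref{eq:clock} and (a) give
\[
\ddt\log\frac{\|w\|^4}{z_j}=-4\lambda+\frac{8r_j\pm o(\beta)}{z_j}\le O(\beta/D).
\]
The right side integrates to $O(1)$ over a round. Hence $\|w\|^4=O(\delta_0^4z_j/z_j^0)=O(d^2\delta_0^4)=o(\delta_1^4)$ in that round. So $w$ cannot have survived a reinitialization, and its current norm is below $\delta_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
For a component $w$ write $k=k(w)$, $u=\bw$ and $q=u-u_ke_k=w^\perp/\|w\|$. Taking the inner product of \eqref{eq:flow} with $2w^\perp$ gives
\begin{equation}\label{eq:perp}
\ddt\|w^\perp\|^2=8\sum_{j\ne k}r_ju_j^2w_j^2\;-\;8\|w\|^2\Delta(u^{\otimes3},q)\;-\;(4R(u)+2\lambda)\|w^\perp\|^2 .
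\end{equation}
We bound the three terms at times before $t^*$, using \eqref{eq:conseq}. The first is at most $16\beta\delta_1^2$ if $\|w\|<\delta_1$. Otherwise it is at most $32\beta\|w^\perp\|^2/d^2$, by Lemma~\ref{lem:slow}(b). The third is at most $8\xi\|w^\perp\|^2$.

For the second term, expand $\Delta((u-q)^{\otimes4})$ by the binomial theorem. As $\|q\|\le1$,
\[
u_k^4\,\Delta(e_k)=\Delta(u)-4\Delta(u^{\otimes3},q)\pm(6+4+1)\|\Delta\|_F\|q\|^2 .
\]
Since $0\le1-u_k^4\le2\|q\|^2$, this gives
\[
4\Delta(u^{\otimes3},q)=\langle\Delta,\,u^{\otimes4}-e_k^{\otimes4}\rangle\pm13\|\Delta\|_F\|q\|^2 .
\]
Multiply by $\|w\|^2$ and sum over all components. By the definition of $\Delta$,
\[
4\sum_w\|w\|^2\Delta(u^{\otimes3},q)=\|\Delta\|_F^2\pm13\|\Delta\|_F\,Q .
\]
Summing \eqref{eq:perp} over $w$, and using $Q\le\eta^2$, $\|\Delta\|_F\le\xi$ and \eqref{eq:sizes}, we obtain
\[
\dot Q\le16\beta m\delta_1^2+\Big(\frac{32\beta}{d^2}+26\|\Delta\|_F+8\xi\Big)Q-2\|\Delta\|_F^2\le O\Big(\frac\beta{d^2}+\xi\Big)\,\eta^2 .
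\]
By \eqref{eq:time}, the right side integrates to $o(\eta^2)$. The initialization and the reinitializations add at most $(S+1)m\delta_0^2=o(\eta^2)$ to $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
By \eqref{eq:conseq}, before $t^*$ a component with label $k$ has $R(\bw)=r_k\pm\big(3(1-\bw_k^2)+3\eta\big)$. Summing $\ddt\|w\|^2=(4R(\bw)-2\lambda)\|w\|^2$ over these components, the errors total $O(Q+\eta)=O(\eta)$, so
\begin{equation}\label{eq:logistic}
\dot r_k=-4\ha_k\,(r_k-\lambda/2)\pm O(\eta).
\end{equation}
Since $\ha_k\ge0$, the quantity $\max\{r_k,\lambda/2\}$ increases at speed at most $O(\eta)$, and $\min\{r_k,0\}$ decreases at speed at most $O(\eta)$. By \eqref{eq:time} the total effect is $o(\xi)$. The reinitializations change $r_k$ by at most $Sm\delta_1^2=o(\xi)$ in total, and $r_k(0)\ge-m\delta_0^2=-o(\xi)$.
\end{proof}

\section{Proof for one round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
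A component that is not drawn at the start of round $s$ has norm at least $\delta_1$ at that time. Its sample had a fast coordinate, since otherwise Lemma~\ref{lem:slow}(b) would give $1=\|\bw\|^2\le2/d$. By Lemma~\ref{lem:samples}(b) there are at most $m/2$ such components. So by Lemma~\ref{lem:samples}(c), some component $w$ is drawn in this round from a sample $u$ that is good for $k$.

All coordinates $j\ne k$ of $u$ are slow. By Lemma~\ref{lem:slow}(a), $\bw_j^2\le9\max\{u_j^2,d^{-2}\}$ throughout the round. Hence $\sum_{j\ne k}\bw_j^4=O(1/d)$, and by \eqref{eq:conseq},
\begin{equation}\label{eq:good}
R(\bw)=r_k\bw_k^4\pm O(\beta/d).
\end{equation}

Let $\ell=(1+o(1))D/(64\beta)$ be the length of the round, and suppose that $r_k>0.9\beta$ during all of it. The clock $z_k$ starts at or below $D/9$. While $z_k\le D=o(d)$, equations \eqref{eq:clock} and \eqref{eq:good} give
\[
\dot z_k=-8r_k(1-1/z_k)\pm o(\beta)\le-7.2\,\beta\,(1-1/z_k)+o(\beta).
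\]
So $z_k$ falls at speed at least $(7.2-o(1))\beta$ above $\sqrt D$, and at least $3\beta$ on $[2,\sqrt D]$. It therefore reaches $2$ within time
\[
(1+o(1))\frac{D/9}{7.2\,\beta}=\Big(\frac{80}{81}+o(1)\Big)\ell,
\]
and stays at most $2$ for the rest of the round. From then on $2R(\bw)\ge(0.45-o(1))\beta$ by \eqref{eq:good}, and before then $2R(\bw)\ge-o(\beta)$. By \eqref{eq:polar} and $\lambda\le\beta/450$, over the round $\log\|w\|$ increases by at least
\[
\Big(\frac{0.45}{81}-\frac1{450}-o(1)\Big)\beta\ell=\Big(\frac1{300}-o(1)\Big)\beta\ell=\Omega(D).
\]
It starts at $\log\delta_0=-o(D)$, so $\|w\|^2$ exceeds $2$ before the round ends. This contradicts \eqref{eq:conseq}. Hence $r_k\le0.9\beta=\beta^{(s+1)}$ at some time in the round.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose \eqref{eq:H} fails at some time in rounds $0,\dots,S$. Let $t^*$ be the infimum of such times, and let $s$ be its round. By Lemmas~\ref{lem:Q} and~\ref{lem:drift}, at time $t^*$ we have $Q=o(\eta^2)$ and $r_k\ge-o(\xi)$ for all $k$.

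We also have $r_k(t^*)\le\beta^{(s)}+o(\xi)$. For $s=0$ this holds because $r_k\le\|a\|_2\le\beta^{(0)}+m\delta_0^2$. For $s\ge1$, Lemma~\ref{lem:round} gives a time $t'$ in round $s-1$ with $r_k(t')\le\beta^{(s)}$. As $\lambda/2\le\beta^{(s)}$, the claim follows from Lemma~\ref{lem:drift}.

So every inequality in \eqref{eq:H} is strict at $t^*$. By right-continuity, \eqref{eq:H} holds on an interval starting at $t^*$, which contradicts the choice of $t^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The stopping test at the start of epoch $S$ takes place in round $S$. At that time, Proposition~\ref{prop:main} and \eqref{eq:conseq} give
\[
\|T-T^*\|_F\le\sqrt d\,\max_k|r_k|+\|\Delta\|_F\le\sqrt d\,(\beta^{(S)}+\xi)+3\eta\le\epsilon .
\]
So on the event of Lemma~\ref{lem:samples} the algorithm stops then or earlier, and it only stops when the error is at most $\epsilon$.
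\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\epsilon\le1$, since for larger $\epsilon$ the parameters for $\epsilon=1$ work. Take $\gamma=1/10$, $m=d^{10}$, and
\[
\lambda=\min\Big\{\frac{\log d}d,\frac\epsilon{1000\sqrt d}\Big\},\quad
\alpha=\min\Big\{\frac\lambda{d^{3/2}},\lambda^2,\frac{\epsilon^2}{d^4}\Big\},\quad
\delta_1=\frac{\alpha^{3/2}}{\sqrt m},\quad
\delta_0=\frac{\delta_1\alpha}{\sqrt{\log d}} .
\]
Let $\theta=\log(1/\delta_1)+\log(1/\lambda)$, so that the phase lengths in Assumption~\ref{ass:param} have the form given in Algorithm~\ref{algo:main}. Since $\alpha\le\epsilon^2/d^4$, we have $\delta_1\le\epsilon^3/(d^6\sqrt m)$ and $\delta_0\le\delta_1/d$. Both $\theta$ and $\log(1/\delta_0)$ are $O(\log(d/\epsilon))$, which is $o(D)$ by the hypothesis on $\epsilon$. So Assumption~\ref{ass:param} holds, and Theorem~\ref{thm:general} applies with failure probability at most $1/d$.
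\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deflation}]
By Proposition~\ref{prop:main}, the lemmas apply throughout rounds $0,\dots,S$.

(a) Summing Lemma~\ref{lem:slow}(b) over $j\ne k$ gives $\bw_k^2\ge1-2/d$. Suppose $a_k\le\beta^{(s)}/2$. Then $r_k\le\beta/2$ in rounds $0,\dots,s$, so $z_k$ loses at most $(1+o(1))D/16$ in each of them. By Lemma~\ref{lem:samples}(a) it started above $D/14$. Both numbers are half of those in the proof of Lemma~\ref{lem:slow}, so that proof applies to coordinate $k$. It gives $\bw_k^2\le2/d^2$, a contradiction.

(b) Since $a_k<2\beta^{(0)}$, we have $s\ge1$. In round $s-1$, \eqref{eq:H} gives $\ha_k\ge1.8\beta-\beta-\xi\ge\beta/2$. By \eqref{eq:logistic}, $\dot r_k\le-2\beta(r_k-\lambda/2)+O(\eta)$ there whenever $r_k\ge\lambda/2$. Halfway through that round we therefore have $r_k-\lambda/2\le e^{-\Omega(D)}+O(\eta/\beta)=o(\xi)$, because $\log(1/\xi)=o(D)$. Lemma~\ref{lem:drift} completes the proof.
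\end{proof}

\end{document}
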